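# Distribution estimation for grouped data: sharp conditions on the intervals and exact second-order minimax risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The midpoint kernel distribution estimator is known to have the complete-data expansion of its mean integrated squared error when the grouping intervals are nearly equal and of length $o(h^{5/3})$, where $h$ is the bandwidth. Under weaker smoothness conditions, we derive an expansion for arbitrary intervals of maximal length $\delta=o(h)$. It contains an explicit grouping term. For bandwidths of the usual order, this term shows that the sharp exponent is $3/2$, and it disappears if each count is spread over its interval.

We then optimize over all estimators. For nearly equal intervals and Sobolev balls of integer order $m\ge2$ of distributions on $[0,1]$, we find the second-order minimax risk, with its exact constant, at every rate $\delta\to0$. In this setting, grouping has no second-order cost if and only if $\delta=o(n^{-1/(2m-1)})$. The optimal estimators depend on the ball.

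*MSC:* 62G05, 62G20, 62C20.

*Keywords:* Aliasing, cumulative distribution function estimator, interval data, second-order efficiency

## 1 Motivation

Continuous variables are often recorded only through the class into which they fall. Incomes are published in brackets, and the emergence time of a seedling is known only to lie between two field visits. Each extra class has a price, such as one more visit. It is therefore useful to know how many classes are needed to estimate the distribution function as well as from exact values.

Reyes, Francisco-Fernández, Cao and Barreiro-Ures (2019) gave a sufficient condition. They applied a kernel estimator to the class midpoints and proved that its mean integrated squared error (MISE) has the classical expansion if the intervals are nearly equal and of length $o(h^{5/3})$. At the optimal bandwidth, this asks for many more than $n^{5/9}$ intervals, where $n$ is the sample size. Their theorem leaves open what happens with wider or irregular intervals, and whether other estimators can do with fewer.

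We address both questions. For their estimator, we obtain a necessary and sufficient condition within the range $\delta=o(h)$. For general estimators and nearly equal intervals, we compute the second-order minimax cost of grouping. One consequence concerns distributions with four continuous derivatives and known compact support, given a bound on the fourth derivative. For these, a number of intervals of order $n^{1/7}$ already gives a smaller MISE than the best one in their theorem.

Section 2 introduces the estimators and reviews earlier work. Section 3 gives the expansion, Section 4 the minimax risk, and Section 5 the conclusions. The proofs are in Appendices A and B.

## 2 Distribution estimators for interval-grouped data

Let $X_1,\dots,X_n$ be independent, with distribution function $F$ and density $f$. The line is divided into non-random intervals $[y_{j-1},y_j)$, $j\in\mathbb Z$, which may depend on $n$. Their lengths are $l_j$, their midpoints are $t_j$, and $\delta=\sup_jl_j$. A finite family covering the support of $F$ is included by appending empty intervals of length $\delta$. We observe the sample proportions $w_j$ of the intervals, whose expectations are $p_j$.

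We write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, $A(g)=\|g\|^2$ and $I(F)=\int F(1-F)$. The empirical distribution function of the complete sample has MISE equal to $I(F)/n$.

For a kernel $K$, put $K_h=h^{-1}K(\cdot/h)$ and $\mathbb K(x)=\int_{-\infty}^xK$. We consider

$$\hat F_h^g(x)=\sum_jw_j\,\mathbb K\Big(\frac{x-t_j}h\Big),\qquad \tilde F_h^g(x)=\sum_j\frac{w_j}{l_j}\int_{y_{j-1}}^{y_j}\mathbb K\Big(\frac{x-u}h\Big)du. \tag{1}$$

The first is the estimator of Reyes et al. (2019). The second spreads each count over its interval, an idea familiar from density estimation (see Titterington, 1983; Blower and Kelsall, 2002).

With $\mu_2=\int z^2K(z)dz$ and $C_0=\int\mathbb K(1-\mathbb K)$, the complete-data expansion (Azzalini, 1981; Jones, 1990) is

$$\mathrm{MISE}=\mathrm{AMISE}+o\Big(h^4+\frac hn\Big),\qquad \mathrm{AMISE}=\frac{h^4}4\mu_2^2A(f')+\frac{I(F)}n-\frac hnC_0. \tag{2}$$

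Theorem 3.1 of Reyes et al. (2019) establishes (2) and its pointwise version for $\hat F_h^g$. Besides $\delta=o(h^{5/3})$ and nearly equal intervals, it assumes three derivatives of $K$, four derivatives of $F$, compact support, $nh\to\infty$ and $n\delta\to\infty$.

For kernel density estimators, the effect of equal bins was analysed by Hall (1982), Scott and Sheather (1985) and Hall and Wand (1996). Among recent proposals for grouped data, Ugba and Gertheiss (2023) assess monotone spline interpolation by simulation, and Danisman, Jankowski and de Souza (2026) prove the consistency of a log-concave estimator.

For complete data, Golubev and Levit (1996) determined the second-order minimax risk of distribution estimation, using filters of the type introduced by Pinsker (1980). Without noise, reconstruction from the values $F(y_j)$ is a problem of optimal recovery (Micchelli and Rivlin, 1977). DeVore et al. (2025) connect the noisy and noiseless regimes in regression, at the level of rates. We know of no published second-order lower bound that accounts for grouping.

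## 3 Theoretical results

We use the following assumptions.

**Assumption 3.1** *$K$ is a symmetric density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$.*

**Assumption 3.2** *$I(F)<\infty$, $f$ is absolutely continuous on $\mathbb R$, and $f'\in L^1\cap L^2$.*

**Assumption 3.3** *The bandwidth is non-random, $h\to0$ and $\delta=o(h)$.*

**Assumption 3.4** *The intervals are nearly equal: $\inf_jl_j/\delta\to1$.*

The first two allow the Epanechnikov kernel and normal mixtures, which the earlier theorem excludes. Assumption 3.4 is the regularity condition of Reyes et al. (2019), and it is imposed only where stated. It allows the endpoints to drift far from any equally spaced grid.

Let $d(x)$ be the distance from $x$ to the nearest endpoint $y_j$, and define

$$D_n(x)=-\frac1{2h}\int K'(u)\,d^2(x-hu)\,du,\qquad G_n=\int f^2D_n^2 .$$

The function $D_n$ depends only on the intervals, the kernel and the bandwidth.

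**Theorem 3.1** *Under Assumptions 3.1 to 3.3,*

$$\mathrm{MISE}(\hat F_h^g)=\mathrm{AMISE}+G_n+o\Big(h^4+\frac hn+G_n\Big).$$

*At every continuity point $x$ of $f'$, the mean squared error of $\hat F_h^g(x)$ is*

$$\Big\{\frac{h^2}2\mu_2f'(x)+f(x)D_n(x)+o(h^2)\Big\}^2+\frac{F(x)\{1-F(x)\}}n-\frac hnC_0f(x)+o\Big(\frac hn\Big).$$

*Both expansions hold for $\tilde F_h^g$ with $D_n$ and $G_n$ replaced by zero.*

**Corollary 3.1** *Under Assumptions 3.1 to 3.3, $\hat F_h^g$ satisfies (2) if and only if $G_n=o(h^4+h/n)$. Put $q_n=\delta^4/(h^6+h^3/n)$.*

*(a) If $q_n\to0$, then (2) holds for all intervals of maximal length $\delta$. Otherwise it fails for some such intervals.*

*(b) If $q_n$ is bounded, then (2) holds for all such intervals satisfying Assumption 3.4. Otherwise it fails for some of them.*

**Remark 3.1** For $h\asymp n^{-1/3}$, the earlier condition is $\delta=o(n^{-5/9})$ with nearly equal intervals. The sharp conditions are $\delta=O(n^{-1/2})$ for nearly equal intervals and $\delta=o(n^{-1/2})$ for arbitrary ones. The estimator $\tilde F_h^g$ needs only $\delta=o(n^{-1/3})$, with arbitrary intervals.

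## 4 Second-order minimax risk

Fix an integer $m\ge2$ and $Q>0$, and let $F_0$ be the Beta$(m,m)$ distribution function, with density $f_0$. Let $\mathcal F$ consist of the distribution functions concentrated on $[0,1]$ such that $F^{(m-1)}$ is absolutely continuous on $\mathbb R$ and

$$A(F^{(m)})\le A(F_0^{(m)})+Q.$$

On $[0,1]$, $F_0$ is a polynomial of degree $2m-1$. Integration by parts therefore shows that this constraint is equivalent to $\|(F-F_0)^{(m)}\|^2\le Q$. In particular, every Sobolev ball of such distribution functions with more than one element has this form. Define

$$\mathcal R_n=\inf_{\hat F}\sup_{F\in\mathcal F}\Big\{\mathrm{MISE}(\hat F)-\frac{I(F)}n\Big\},\qquad r=n^{-1/(2m-1)},$$

where the infimum is over all estimators based on the proportions $w_j$.

To describe the constant, let $0<c\le\pi$ and $0<|\omega|\le\pi$, and put

$$\omega_j=\omega+2\pi j,\qquad \lambda_j=(\omega_j/c)^{2m},\qquad u=|\omega/c|^m,\qquad N=\sum_{j\in\mathbb Z}\omega_j^{-2}=\frac1{4\sin^2(\omega/2)}.$$

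For $|\omega|<c$, Lemma B.1 shows that the equation

$$\sum_{j\in\mathbb Z}\frac{\lambda_j-\rho^2}{(\lambda_j-\rho)^2}=0 \tag{3}$$

has exactly one root $\rho\in(u,1)$. Set $S=\sum_j(\rho-\lambda_j)^{-1}$ and $\alpha=\{(1-\rho)/(\rho S)\}^{1/2}$, with $\alpha=0$ for $|\omega|\ge c$. Finally, let

$$\Gamma(c)=\frac1\pi\int_0^\pi N(1-\alpha^2)\,d\omega,\qquad B(c)=\frac1\pi\int_0^c\frac NS\,d\omega,\qquad \gamma=\frac{2m^2}{\pi(m-1)(2m-1)},$$

$$\Lambda(\tau)=\min_{0<c\le\pi}\{Q(\tau/c)^{2m}-\tau\Gamma(c)\}\quad(\tau>0),\qquad \Lambda(0)=\min_{v>0}\{Qv^{2m}-\gamma v\}<0 .$$

**Theorem 4.1** *Let $\delta\to0$, and suppose that either Assumption 3.4 holds or $\delta=o(r)$. Then*

$$\mathcal R_n=r^{2m}\Lambda(\delta/r)+o(r^{2m}+\delta^{2m}).$$

*The same is true if the infimum is restricted to estimators affine in the $w_j$. If the complete sample is available, the corresponding risk is $r^{2m}\{\Lambda(0)+o(1)\}$.*

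*The function $\Lambda$ is continuous on $[0,\infty)$, and $\Lambda(\tau)>\Lambda(0)$ for all $\tau>0$. For $\tau>\tau_*=\{\pi^{2m}B(\pi)/Q\}^{1/(2m-1)}$,*

$$\Lambda(\tau)=Q(\tau/\pi)^{2m}-\tau\Gamma(\pi).$$

The following consequences are immediate.

**Corollary 4.1** *Let $\delta\to0$ and suppose that Assumption 3.4 holds.*

*(a) $\mathcal R_n$ is asymptotically equivalent to its complete-data value if and only if $\delta=o(n^{-1/(2m-1)})$.*

*(b) Suppose $\delta/r\to\tau$, and let $\tau_0^{2m-1}=Q^{-1}\max_cc^{2m}\Gamma(c)$. If $\tau<\tau_0$, then for large $n$ some grouped-data estimator has a smaller MISE than the complete-data empirical distribution function throughout $\mathcal F$. If $\tau>\tau_0$, then for large $n$ none has.*

*(c) $n\mathcal R_n\to0$ if and only if $\delta=o(n^{-1/(2m)})$.*

**Remark 4.1** The parameter $c$ is a cut-off frequency in units of $1/\delta$, and it reaches the Nyquist frequency $\pi$ at a finite interval length in the scale $r$. The value $\Lambda(0)$ is a Golubev–Levit constant, and we claim no novelty for it. What is new is the dependence on the grouping.

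**Remark 4.2** Take $m=4$ and equal intervals of length $\tau n^{-1/7}$, with $\tau<\tau_0$. The MISE then falls below $I(F)/n$ by an amount of order at least $n^{-8/7}$. The largest reduction available from (2) is of order $n^{-4/3}$.

## 5 Conclusions

The demand for very short intervals comes from placing each count at a midpoint, and $G_n$ measures the resulting error. The limit imposed by the data themselves is much milder, and Theorem 4.1 gives it exactly over Sobolev balls.

Two restrictions remain. When $\delta$ is not $o(r)$, the exact constant is proved only for nearly equal intervals. Also, the optimal estimators use $m$, $Q$ and the support, and we have not studied data-driven choices.

## Appendix A. Proofs of Theorem 3.1 and Corollary 3.1

Throughout the appendices, $C$ denotes constants whose values may change.

**Proof of Theorem 3.1** If an estimator $n^{-1}\sum_i\kappa(x,X_i)$ has bias $b(x)$, then $n$ times its variance equals

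$$F(1-F)-\mathbb E[\kappa(1-\kappa)]+b(1-2F-b). \tag{A.1}$$

Both estimators in (1) have this form. In each case $\kappa(x,v)-\mathbb K((x-v)/h)$ is $O(\delta/h)$ and vanishes for $|x-v|>h+\delta$. Hence $\mathbb E[\kappa(1-\kappa)]=hC_0f(x)+o(h)$, and its integral is $hC_0+o(h)$. The last term of (A.1) is negligible once we show that $b=o(h)$, at the point considered and in $L^1$.

Let $y(v)$ be the endpoint nearest to $v$, and put $s(v)=y(v)-v$. Then $s=-(d^2/2)'$ almost everywhere, $D_n=K_h*s$ and $|D_n|\le C\delta^2/h$. Since $\sum_jp_j1\{t_j\le v\}=F(y(v))$ almost everywhere, we have $\mathbb E\hat F_h^g=K_h*(F\circ y)$. Moreover,

$$F(y(v))-F(v)=f(v)s(v)+R(v),\qquad |R(v)|\le\delta\int_{v-\delta}^{v+\delta}|f'|. \tag{A.2}$$

Put $M_h(x)=h^{-1}\int_{x-2h}^{x+2h}|f'|$. This function is bounded in $L^1$, in $L^2$ and at each continuity point of $f'$, uniformly in small $h$. By (A.2), $|K_h*R|\le C\delta^2M_h$. Integration by parts gives

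$$|K_h*(fs)(x)-f(x)D_n(x)|=\frac12\Big|\int d^2(v)\,\partial_v\big[K_h(x-v)\{f(v)-f(x)\}\big]dv\Big|\le C\delta^2M_h(x).$$

Taylor's formula with integral remainder gives $K_h*F-F=\frac12h^2\mu_2f'+o(h^2)$ in $L^1$, in $L^2$ and at continuity points of $f'$. In the same three senses, therefore,

$$b=\tfrac12h^2\mu_2f'+fD_n+o(h^2).$$

Thus $b=o(h)$, and the pointwise expansion follows.

For the MISE, it remains to bound the cross term. Choose $g\in C_c^\infty$ with $\|f'-g\|\le\epsilon$. Then

$$\Big|\int f'fD_n\Big|\le\epsilon G_n^{1/2}+\frac12\Big|\int(fg)'\,(K_h*d^2)\Big|\le\epsilon G_n^{1/2}+C_g\delta^2 .$$

Since $\epsilon$ is arbitrary, $h^2\int f'fD_n=o(h^4+G_n)$, as required.

Finally, $\mathbb E\tilde F_h^g$ is the convolution of $K_h$ with the piecewise linear interpolant of $F$. The interpolation error obeys the bound for $R$ in (A.2), so the term $fD_n$ is absent. ■

**Proof of Corollary 3.1** The equivalence follows from the theorem. The bound $G_n\le C\delta^4/h^2$ gives sufficiency in (a).

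The average of $d^2$ over the $j$th interval is $l_j^2/12$. Under Assumption 3.4, approximate $K'$ in $L^1$ by step functions and use $\delta=o(h)$. This gives, uniformly in $x$,

$$\int K'(u)d^2(x-hu)du=\frac{\delta^2}{12}\int K'+o(\delta^2)=o(\delta^2).$$

Hence $G_n=o(\delta^4/h^2)$, which gives sufficiency in (b).

For the converses, fix $\epsilon\in(0,1)$. Alternate runs of intervals of length $\delta$ with runs of intervals of length $(1-\epsilon)\delta$, each run having total length $4h+O(\delta)$. At each junction $x_0$, the same approximation yields

$$|D_n(x_0+hv)|=\frac{\delta^2}h\Big\{\frac{2\epsilon-\epsilon^2}{24}K(v)+o(1)\Big\},$$

uniformly in $x_0$ and $|v|\le1$. Summing over the junctions gives $\liminf h^2G_n/\delta^4>0$, which proves (a). If $q_n\to\infty$ along a subsequence, let $\epsilon=\epsilon_n\to0$ sufficiently slowly. Then Assumption 3.4 holds and $G_n/(h^4+h/n)\to\infty$ along that subsequence. ■

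## Appendix B. Proof of Theorem 4.1

We group aliased frequencies, as is usual in approximation theory (see Blu and Unser, 1999). For $g\in L^2$, put $[g]_j(\omega)=\int e^{-i\omega_jx}g(x)dx$. With $|\cdot|$ denoting the $\ell^2$ norm,

$$\|g\|^2=\frac1{2\pi}\int_{-\pi}^\pi|[g]|^2d\omega.$$

For a sequence $v$, write $\Sigma v=\sum_jv_j$ and $|v|_\lambda^2=\sum_j\lambda_j|v_j|^2$. Let $e_0$ be the unit vector at $j=0$.

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. On $[y_{j-1},y_j]$, define

$$z(x)=j-1+\frac{x-y_{j-1}}\delta+\Big(1-\frac{l_j}\delta\Big)\Big\{1-\chi\Big(\frac{x-y_{j-1}}{l_j}\Big)\Big\}.$$

Then $z$ is smooth and increasing, with $z(y_j)=j$. Under Assumption 3.4, $\delta z'\to1$ and $\delta^iz^{(i)}\to0$ for each $i\ge2$, uniformly.

### B.1 A single frequency

Call $a\in\ell^2$ *admissible* if $|v-(\Sigma v)a|\le|v|_\lambda$ for all $v$ with $|v|_\lambda<\infty$. The admissible vectors form a convex set. Taking $v=e_0$ shows that each of them satisfies $|a-e_0|\le u$.

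For $|\omega|<c$, put

$$\theta_j=\frac1{S(\rho-\lambda_j)},\qquad a=(1-\rho)\theta,\qquad \vartheta=(1-\rho)^{1/2}\theta.$$

For $|\omega|\ge c$, put $\rho=1$ and $a=\vartheta=0$. This $a$ is admissible because all $\lambda_j\ge1$.

**Lemma B.1** *For $0<|\omega|<c\le\pi$, equation (3) has a unique root in $(u,1)$, and the following hold, with $C$ depending only on $m$.*

*(i) The vector $a$ is admissible, $|a|=\alpha$, $|\vartheta|^2=1/(\rho S)=\alpha^2+1/S$, and $|\vartheta|_\lambda^2=\rho/S$.*

*(ii) $\rho+1/S\le Cu$ and $|\vartheta_j-1\{j=0\}|\le Cu(1+|j|)^{-2m}$.*

*(iii) $\Gamma$ and $B$ are continuous on $(0,\pi]$, $B(c)\le C/c$, $c\Gamma(c)<\gamma$, and $c\Gamma(c)\to\gamma$ as $c\to0$.*

**Proof** Put $x_j=(\omega_j/c)^2$, so that $x_0<1<x_j$ for $j\ne0$. The quantity

$$\frac1{1-x^m}-\frac1{m(1-x)}=\frac1m\sum_{i=1}^{m-1}\frac{1-x^i}{1-x^m}$$

is positive for $x>1$ and at least $m^{-2}$ for $0\le x<1$. The partial fraction expansion of the cotangent gives

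$$\sum_j\frac1{1-x_j}=\frac{c\sin c}{2(\cos\omega-\cos c)}\ge0.$$

Hence $\sum_j(1-\lambda_j)^{-1}\ge m^{-2}$, and the left side of (3) is negative at $\rho=1$. It is positive at $\rho=u$, so a root exists. By monotonicity, every root has $S\ge m^{-2}$.

For any root, $\Sigma\theta=1$, and (3) says that $|\theta|_\lambda=\rho|\theta|$. Multiplying $(\rho-\lambda_j)\theta_j=1/S$ by $\theta_j$ and summing gives $\rho(1-\rho)|\theta|^2=1/S$. This proves the identities in (i).

If $\Sigma v'=0$, the function $\sum_jv_j'e^{i\omega_jx}$ vanishes at $0$ and $1$. Wirtinger's inequality gives $\sum_j\omega_j^2|v_j'|^2\ge\pi^2|v'|^2$, and Jensen's inequality then gives

$$|v'|_\lambda\ge|v'|. \tag{B.1}$$

Write a general $v$ as $(\Sigma v)\theta+v'$, with $\Sigma v'=0$. Since $(\lambda_j-\rho)\theta_j$ is constant in $j$, the cross terms cancel and

$$|v|_\lambda^2-|v-(\Sigma v)a|^2=|v'|_\lambda^2-|v'|^2\ge0 .$$

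Thus $a$ is admissible. Any admissible $a'$ satisfies $|\theta-a'|\le\rho|\theta|$, so $|a'|\ge|a|$. Hence $a$ is the unique admissible vector of least norm. The ratio $a_1/a_0$ determines $\rho$, so the root is unique, and therefore continuous in $(\omega,c)$.

For (ii), suppose first that $|\omega|\le\pi/2$. Then

$$\sum_{j\ne0}\frac1{\lambda_j-1}\le2\Big(\frac c\pi\Big)^{2m}\sum_{j\ge1}\frac1{(2j-1/2)^4-1}\le\frac34\Big(\frac c\pi\Big)^{2m}. \tag{B.2}$$

Each term of (3) with $j\ne0$ is at most $(\lambda_j-1)^{-1}$. It follows that $1-u^2/\rho^2\le3/4$, that is, $\rho\le2u$. Also $S\ge1/\rho-3/4\ge1/(4\rho)$. Hence $|\theta_j|\le8u/(\lambda_j-1)$ for $j\ne0$, and (ii) follows from $\Sigma\theta=1$.

If $|\omega|>\pi/2$, then $u\ge2^{-m}$. In that case (ii) follows from $|\vartheta|^2\le m^2/u$ and, for $|j|\ge2$, from $|\theta_j|\le m^2/(\lambda_j-1)$.

For (iii), note that $|1-\alpha|\le u$ and that $Nu$ is bounded for fixed $c$. With (ii), this gives the bound on $B$ and, by dominated convergence, the continuity. Next,

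$$\frac\gamma c=\frac1\pi\int_0^\infty\frac{1-(1-u)_+^2}{\omega^2}d\omega,\qquad \int_0^\pi(N-\omega^{-2})d\omega=\int_\pi^\infty\omega^{-2}d\omega .$$

Since $N\alpha^2>\omega^{-2}(1-u)^2$ on $(0,c)$, we obtain $\Gamma(c)<\gamma/c$. For $c\le\pi/2$, (B.2) gives $1-u\le\alpha\le(1-u)(1+Cuc^{2m})$ on $(0,c)$. Hence $\Gamma(c)=\gamma/c+O(1)$. ■

### B.2 Upper bound

**Proposition B.1** *Let $\delta\to0$ and suppose that Assumption 3.4 holds. For each fixed $c\in(0,\pi]$, affine estimators achieve*

$$\mathcal R_n\le Q(\delta/c)^{2m}-\Gamma(c)\delta/n+o(\delta^{2m}+\delta/n).$$

**Proof** On $[y_i,y_{i+1})$, let $JG$ be the polynomial interpolating $G$ at $y_i,\dots,y_{i+m}$. For $q\in C_c^\infty$, define, using divided differences,

$$TG(x)=JG(x)+m!\,\delta^m\sum_kq(z(x)-k)\,G[y_k,\dots,y_{k+m}]=:\sum_kT_k(x)G(y_k).$$

This operator reproduces polynomials of degree less than $m$, and it uses only endpoints within a bounded number of intervals from $x$. With $F_n^-(y_k)=\sum_{j\le k}w_j$, the estimator is

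$$\hat F=F_0+T(F_n^--F_0).$$

*Choice of $q$.* For the grid $y_k=k$, the operator is $T^\circ G=\sum_kG(k)L(\cdot-k)$, where $L$ is Lipschitz and compactly supported. If $L_0$ denotes the function $L$ for $q=0$, then

$$[L]=[L_0]+(e^{i\omega}-1)^m[q].$$

The entries of $[L_0]$ are the coefficients of $Je^{i\omega\cdot}$ in the basis $(e^{i\omega_jx})$ of $L^2[0,1]$. Hence $[L_0]$ is continuous in $\ell^2$, and $[L_0]=e_0+O(|\omega|^{m+1})$.

The vector $a^{\rm sp}_j=\lambda_j^{-1}/\sum_i\lambda_i^{-1}$ is also admissible. Indeed, $v-(\Sigma v)a^{\rm sp}$ has sum zero and is $\lambda$-orthogonal to $a^{\rm sp}$, so (B.1) applies. Moreover, $a^{\rm sp}=e_0+O(\omega^{2m})$.

Fix a small $\epsilon>0$. Using a continuous even weight, let $\tilde a$ be a convex combination of $a^{\rm sp}$ and $a$ that equals $a^{\rm sp}$ near zero and $a$ for $|\omega|\ge\epsilon$. It is admissible. It is also continuous in $\ell^2$, because $\alpha\to0$ as $|\omega|\uparrow c$.

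The quotient $(\tilde a-[L_0])/(e^{i\omega}-1)^m$ therefore extends continuously to $[-\pi,\pi]$. Since $\tilde a(\pm\pi)=0$, its entries join to form a continuous Hermitian function on $\mathbb R$. By compactness, their $\ell^2$ tails are uniformly small. Truncation and mollification thus approximate the quotient uniformly by $[q]$ with $q$ a real Schwartz function, and then with $q\in C_c^\infty$. We may consequently choose $q$ so that

$$|[L]-\tilde a|\le\epsilon|\omega|^m. \tag{B.3}$$

*The integer grid.* For $G\in C_c^\infty$ and $v=[G]$, Poisson summation gives $[T^\circ G]=(\Sigma v)[L]$. The Cauchy–Schwarz inequality gives $|\Sigma v|\le C|\omega|^{-m}|v|_\lambda$. By admissibility and (B.3),

$$\|T^\circ G-G\|\le(1+C\epsilon)c^{-m}\|G^{(m)}\|. \tag{B.4}$$

The Lipschitz function $\kappa^\circ=\sum_{k\ge1}L(\cdot-k)$ equals $0$ far to the left and $1$ far to the right. For such a function,

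$$\int\kappa^\circ(1-\kappa^\circ)=\frac1{2\pi}\int_{\mathbb R}\frac{1-|\varphi(\xi)|^2}{\xi^2}d\xi,$$

where $\varphi$ is the Fourier transform of its derivative (Chacón, Monfort and Tenreiro, 2014, Lemma 1). Using $\kappa^\circ(\cdot+1)-\kappa^\circ=L$ and folding the frequencies, we get

$$\int\kappa^\circ(1-\kappa^\circ)=\frac1{2\pi}\int_{-\pi}^\pi N(1-|[L]|^2)d\omega\ge\Gamma(c)-C\epsilon. \tag{B.5}$$

The inequality follows from (B.3) and the boundedness of $N(1-|\tilde a|^2)$.

*Nearly equal intervals.* Taylor's formula and polynomial reproduction give

$$TG(x)-G(x)=\sum_kT_k(x)\int_x^{y_k}\frac{(y_k-v)^{m-1}}{(m-1)!}G^{(m)}(v)dv .$$

Uniformly over the relevant indices and points,

$$T_k(x)-L(z(x)-k)\to0,\qquad (y_k-v)/\delta-\{k-z(v)\}\to0.$$

The integral kernel above is therefore $\delta^{m-1}\{P(z(x),z(v))+o(1)\}$, where $P$ is the kernel for the integer grid. Both kernels vanish when $|z(x)-z(v)|$ exceeds a constant.

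The derivatives $G^{(m)}$ with $G\in C_c^\infty$ are dense in $L^2$, so (B.4) bounds the operator norm of $P$. Changing variables, and applying Schur's test to the error, we obtain

$$\|TG-G\|\le\{1+C\epsilon+o(1)\}(\delta/c)^m\|G^{(m)}\|. \tag{B.6}$$

Taking $G=F-F_0$ bounds the bias of $\hat F$.

Its variance is that of $TF_n^-$, to which (A.1) applies with $\kappa(x,v)=\sum_{y_k>v}T_k(x)$ and $b=TF-F$. Uniformly in $v$,

$$\int\kappa(1-\kappa)dx=\delta\Big\{\int\kappa^\circ(1-\kappa^\circ)+o(1)\Big\}.$$

The function $b$ vanishes outside $[-1,2]$ for large $n$. By (B.6), the last term of (A.1) then has integral $O(\delta^m)=o(\delta)$, uniformly over $\mathcal F$. Apply (B.5) and let $\epsilon\to0$. ■

### B.3 Lower bound

We use the van Trees method (Gill and Levit, 1995), as Golubev and Levit did for complete data. We first construct the test functions. Write $1_x=1_{(-\infty,x]}$, and let $\Pi$ denote averaging over the intervals $[k,k+1)$.

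**Lemma B.2** *Let $c\in(0,\pi]$ and $\epsilon>0$. There are a real $\phi\in C_c^\infty$, real numbers $\beta_k$ and real continuous functions $\psi_k$ on $[0,1]$, with only finitely many $\beta_k$ and $\psi_k$ nonzero, such that*

$$\sum_k\beta_k=1,\qquad \sum_k\beta_k^2\le\epsilon,\qquad \|\phi^{(m-1)}\|^2\le c^{2m}B(c)+\epsilon,\qquad \int_0^1\sum_k\psi_k^2\le B(c)+\epsilon .$$

*Moreover, the functions*

$$g_x=\sum_k\beta_k\chi(\cdot-k)+\sum_k\psi_k(x)\phi(\cdot-k),\qquad \mathcal E(x)=\|g_x-\Pi g_x\|^2-\|g_x-1_x\|^2-\sum_k\psi_k(x)^2$$

*satisfy $\int_0^1\mathcal E\ge B(c)-\Gamma(c)-\epsilon$.*

*The statement also holds with the first term of $\mathcal E$ omitted and $(c,B(c),\Gamma(c))$ replaced by $(1,\gamma/(2m),\gamma)$.*

**Proof** Extend $[\cdot]$ to functions $g$ with $g-1_0\in L^2$ by setting $[1_0]_j=i/\omega_j$. Then $[1_x]_j=ie^{-i\omega_jx}/\omega_j$, and $\Pi$ acts at each frequency as the orthogonal projection onto the vector $(1/\omega_j)_j$.

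Put $\Theta_x=\sum_j\vartheta_je^{i\omega_jx}$, and define

$$\Phi_j=i\omega_j\vartheta_j(N/\rho)^{1/2},\qquad \Psi_x=(N\rho)^{1/2}\,\overline{\Theta_x}=\sum_k\psi_k(x)e^{-ik\omega},\qquad [g_x^*]=\Psi_x\Phi .$$

By symmetry in $\omega$, the $\psi_k$ and $g_x^*$ are real. By Lemma B.1(ii), $\Theta_x=e^{i\omega x}+O(u)$. That lemma and $m\ge2$ also show that $|\Psi_x|$ and $|[g_x^*]-[1_x]|$ are bounded uniformly in $x$ and $\omega$. By Lemma B.1(i),

$$\frac1{2\pi}\int_{-\pi}^\pi\sum_j\omega_j^{2m-2}|\Phi_j|^2d\omega=c^{2m}B(c),\qquad \int_0^1\sum_k\psi_k^2=B(c).$$

For $g_x^*$, the contribution of the frequency $\omega$ to $\mathcal E(x)$ is

$$2\,\mathrm{Re}\langle[g_x^*],[1_x]\rangle-N-\frac1N\Big|\sum_j\frac{[g_x^*]_j}{\omega_j}\Big|^2-|\Psi_x|^2=N|\Theta_x|^2\{2-(1-\rho)-\rho\}-N .$$

Its integral over $x\in[0,1]$ is $N(|\vartheta|^2-1)$. By Lemma B.1(i), the average of this over $\omega$ is $B(c)-\Gamma(c)$.

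We now regularize. For a positive integer $p$, let

$$\beta(\omega)=1-\{1-\cos^{2p}(\omega/2)\}^m=\sum_k\beta_ke^{-ik\omega},\qquad [\phi]=(1-\beta)\Phi .$$

Since $0\le1-\beta\le1$ and $1-\beta=O(\omega^{2m})$, the function $\phi$ belongs to the Sobolev space $H^{m-1}$, with $\|\phi^{(m-1)}\|^2\le c^{2m}B(c)$. Also $\sum_k\beta_k=1$ and

$$[g_x]-[g_x^*]=\beta\,([\chi]-[g_x^*]).$$

As $p\to\infty$, dominated convergence gives $\sum_k\beta_k^2\to0$ and $\sup_x\|g_x-g_x^*\|\to0$. Fix a large $p$.

Because $\Psi_x$ is bounded, we may replace $\phi$ by a $C_c^\infty$ function close to it in $H^{m-1}$. Then $|[\phi]|$ is bounded, so we may replace $(\psi_k)$ by a finite continuous family close to it in $L^2([0,1];\ell^2)$. All the quantities in the statement change by arbitrarily small amounts.

For the last assertion, take $\rho=\min(|\omega|^m,1)$ and $\vartheta=(1-\rho)^{1/2}e_0$, and use $\omega^{-2}$ instead of $N$ in $\Phi$ and $\Psi_x$. Then $[g_x^*]=(1-\rho)ie^{-i\omega x}\omega^{-1}e_0$. Direct integration gives $\gamma/(2m)$ for both the norm integral of $\Phi$ and $\sum_k\psi_k^2$. It also gives $\|g_x^*-1_x\|^2=\gamma(1-1/m)$. The regularization is unchanged. ■

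**Proposition B.2** *Let $\tau>0$ and $\nu\ge0$.*

*(a) Suppose that Assumption 3.4 holds, $\delta/r\to\tau$, $c\in(0,\pi]$ and $\tau^{1-2m}c^{2m}B(c)+\nu^2<Q$. Then*

$$\liminf r^{-2m}\mathcal R_n\ge\tau\{B(c)-\Gamma(c)\}+\nu^2(\tau/\pi)^{2m}.$$

*(b) Suppose that Assumption 3.4 holds, $\delta\to0$ and $\tau^{1-2m}\gamma/(2m)+\nu^2<Q$. Then*

$$\mathcal R_n\ge-\Big\{\Big(1-\frac1{2m}\Big)\gamma\tau+o(1)\Big\}r^{2m}+\{\nu^2+o(1)\}(\delta/\pi)^{2m}.$$

*For $\nu=0$, this holds without the last term for arbitrary intervals and for complete data.*

**Proof** We first prove (a). Here $C$ depends only on $m,Q,c,\tau$ and $\chi$.

*The prior.* Fix a small $\epsilon>0$. By smoothly truncating the normal density, choose a symmetric $C^1$ density supported in some $[-R,R]$, with unit variance and Fisher information at most $1+\epsilon$. Let $\xi_k,\xi_k'$ be independent with this density, for the indices with $y_k\in[-1,2]$. Take $0<s\le\epsilon$, to be fixed shortly, and apply Lemma B.2 with $s^4$ in place of $\epsilon$.

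Let $\bar\phi_k$ and $\bar\chi_k$ be the functions $\phi(z(\cdot)-k)$ and $\chi(z(\cdot)-k)$, centred under $F_0$. Put

$$\sigma^2=\frac1{n\delta}\sim\tau^{1-2m}\delta^{2m-2},\qquad \sigma_k^2=\frac{\sigma^2}{f_0(y_k)+\epsilon},$$

$$W=\sum_k\sigma_k\xi_k\bar\phi_k+s\sigma\sum_k\xi_k'\bar\chi_k,\qquad U(x)=\int_{-\infty}^xf_0W .$$

There are $O(1/\delta)$ terms, $\sigma=O(\delta)$, and $\sum_k|\bar\phi_k|$ is bounded. Hence

$$\sup|W|\le CRs+o(1),\qquad \eta_n:=2\sup_v\mathbb EW(v)^2\le Cs^2\delta+o(\delta). \tag{B.7}$$

Fix $s$ so that $\sup|W|\le1/2$ for large $n$.

Take $\zeta\in C_c^\infty(0,1)$ with $\|\zeta\|=1$, and put

$$V=\sqrt2\,\nu(\delta/\pi)^m\zeta\sin(\pi z).$$

This function vanishes at every endpoint. It satisfies $\sup|V'|\to0$, $\|V^{(m)}\|\to\nu$ and $\|V\|^2=\{\nu^2+o(1)\}(\delta/\pi)^{2m}$. The prior is the law of $F=F_0+U\pm V$, with an independent symmetric sign. For large $n$, this is always a distribution function on $[0,1]$ with the required differentiability.

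*The prior concentrates on $\mathcal F$.* Leibniz's rule gives, uniformly in $k$,

$$\|(f_0\bar\phi_k)^{(m-1)}\|^2=\delta^{3-2m}\{f_0(y_k)^2\|\phi^{(m-1)}\|^2+o(1)\},$$

and the same formula holds for $\chi$. Since $\delta\sum_kf_0(y_k)\to1$,

$$\mathbb E\|(U\pm V)^{(m)}\|^2\le\tau^{1-2m}c^{2m}B(c)+\nu^2+Cs^2+o(1).$$

For small $\epsilon$, this is below $Q$ by a fixed margin.

Each summand of $U^{(m)}$ is $O(1)$ on an interval of length $O(\delta)$, and $O(\delta)$ on the rest of $[0,1]$. Thus $(U\pm V)^{(m)}$ is uniformly bounded, and changing one variable changes its squared norm by $O(\delta)$.

McDiarmid's (1989) inequality bounds the probability of exceeding the mean by $t$ by $\exp(-2t^2/\sum c_k^2)$, where $c_k$ bounds the effect of the $k$th variable. Here $\sum c_k^2=O(\delta)$, so $\mathbb P(F\notin\mathcal F)$ is exponentially small in $1/\delta$.

We may assume that $\hat F$ takes values in $[0,1]$ and equals $F_0$ outside $[0,1]$. Its excess risk then lies in $[-1,1]$. The law of the counts does not depend on the sign, and $\mathbb EI(F)\le I(F_0)$ by concavity. Therefore

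$$\sup_{\mathcal F}\Big\{\mathrm{MISE}(\hat F)-\frac{I(F)}n\Big\}\ge\mathbb E\|\hat F-F_0-U\|^2+\|V\|^2-\frac{I(F_0)}n-o(r^{2m}). \tag{B.8}$$

*The Bayes risk.* Fix $x\in[0,1]$ and write $z(x)=i+x'$, with $i$ an integer and $0\le x'<1$. Put $g=g_{x'}(z(\cdot)-i)$. Let $\partial$ denote differentiation in the parameters along the vector $\mathbf d$ whose components are $\psi_k(x')/(n\sigma_{i+k})$ for $\xi_{i+k}$ and $\beta_k/(ns\sigma)$ for $\xi_{i+k}'$. With the subscript $0$ referring to $F_0$,

$$\partial W=\frac{g-\mathbb E_0g}n,\qquad \partial U(x)=\frac{\mathrm{Cov}_0(g,1_x)}n,$$

$$n|\mathbf d|^2\le\delta\Big[\{f_0(x)+\epsilon+o(1)\}\sum_k\psi_k(x')^2+s^2\Big].$$

Let $Z$ be the derivative along $\mathbf d$ of the logarithm of the joint density of the parameters and the counts. Integration by parts gives $\mathbb E[\{\hat F(x)-F_0(x)-U(x)\}Z]=\partial U(x)$. Moreover,

$$\mathbb EZ^2\le(1+\epsilon)|\mathbf d|^2+n\,\mathbb E\sum_j\frac{(\partial p_j)^2}{p_j},$$

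where the sum is over intervals whose probability $p_{0j}$ under $F_0$ is positive.

The ratio $p_j/p_{0j}$ is one plus an average of $W$. Since $\mathbb EW=0$ and $(1+w)^{-1}\le1-w+2w^2$ for $|w|\le1/2$, we have $\mathbb E(p_{0j}/p_j)\le1+\eta_n$. The second term of $\mathbb EZ^2$ is thus at most $(1+\eta_n)\mathbb V_0(\Pi_0g)/n$, where $\Pi_0$ is conditional expectation under $F_0$ given the interval.

Because $\sum_k\beta_k=1$, the bounded function $g-1_x$ vanishes outside an $O(\delta)$ neighbourhood of $x$. In particular, $\mathbb V_0(\Pi_0g)\le1$ for large $n$. We also have the identity

$$2\,\mathrm{Cov}_0(g,1_x)-\mathbb V_0(\Pi_0g)=F_0(x)\{1-F_0(x)\}+\mathbb E_0(g-\Pi_0g)^2-\mathbb V_0(g-1_x).$$

Applying $\mathbb EY^2\ge2\mathbb EYZ-\mathbb EZ^2$ to $Y=\hat F(x)-F_0(x)-U(x)$ now gives

$$n\mathbb EY^2\ge F_0(x)\{1-F_0(x)\}+\mathbb E_0(g-\Pi_0g)^2-\mathbb E_0(g-1_x)^2-\eta_n-(1+\epsilon)n|\mathbf d|^2. \tag{B.9}$$

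By the uniform continuity of $f_0$ and $\delta z'\to1$, uniformly in $x$,

$$\mathbb E_0(g-1_x)^2=\delta\{f_0(x)\|g_{x'}-1_{x'}\|^2+o(1)\},$$

$$\mathbb E_0(g-\Pi_0g)^2=\delta\{f_0(x)\|g_{x'}-\Pi g_{x'}\|^2+o(1)\}.$$

For the second formula, use that the mean minimizes the squared error on each interval.

Integrate (B.9) over $x\in[0,1]$, noting that $\int f_0(x)\mathcal E(x')dx\to\int_0^1\mathcal E$. Lemma B.2 and (B.7) give

$$n\,\mathbb E\|\hat F-F_0-U\|^2\ge I(F_0)+\delta\{B(c)-\Gamma(c)-C\epsilon+o(1)\}.$$

Insert this in (B.8), use $\delta/n\sim\tau r^{2m}$, and let $\epsilon\to0$. This proves (a).

For (b), build $W$ and $g$ on the auxiliary grid $\tau r\mathbb Z$, using the last assertion of Lemma B.2. Continue to build $V$ from the actual intervals, with $V=0$ if $\nu=0$. The derivation of (B.8) and (B.9) is unchanged, because the bound on $\mathbb E(p_{0j}/p_j)$ holds for any intervals. It also holds for complete data, with densities in place of the $p_j$ and $\Pi_0$ the identity. Drop the nonnegative term $\mathbb E_0(g-\Pi_0g)^2$ in (B.9) and integrate as before, with $\tau r$ in place of $\delta$. ■

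### B.4 Completion of the proof

By Lemma B.1(iii), the expression defining $\Lambda(\tau)$ is continuous in $(\tau,c)$ and tends to infinity as $c\to0$, locally uniformly in $\tau>0$. Its minimum is therefore attained and is continuous in $\tau>0$.

The inequality $\Gamma(c)<\gamma/c$ gives $\Lambda(\tau)>\Lambda(0)$. The minimum defining $\Lambda(0)$ is attained at $v_*=\{\gamma/(2mQ)\}^{1/(2m-1)}$ and equals $-\{1-1/(2m)\}\gamma v_*$. Taking $c=\tau/v_*$ shows that $\Lambda(\tau)\to\Lambda(0)$ as $\tau\to0$.

By passing to subsequences, we may assume that $\delta/r$ converges in $[0,\infty]$.

*The limit is $\tau\in(0,\infty)$.* Proposition B.1 gives $\limsup r^{-2m}\mathcal R_n\le\Lambda(\tau)$. For the lower bound, apply Proposition B.2(a) as follows.

- If $\tau>\tau_*$, take $c=c_0=\pi$ and let $\nu^2\uparrow Q-\tau^{1-2m}\pi^{2m}B(\pi)$.
- If $\tau\le\tau_*$, let $c_0$ be the smallest solution of $c^{2m}B(c)=Q\tau^{2m-1}$, which exists by Lemma B.1(iii). Take $\nu=0$ and let $c\uparrow c_0$.

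In both cases,

$$\liminf r^{-2m}\mathcal R_n\ge Q(\tau/c_0)^{2m}-\tau\Gamma(c_0)\ge\Lambda(\tau).$$

The two bounds match. They also show that $c_0$ is a minimizer, which proves the formula for $\tau>\tau_*$.

*The limit is infinite.* Proposition B.1 with $c=\pi$ gives $\mathcal R_n\le\{Q+o(1)\}(\delta/\pi)^{2m}$. For any $\nu^2<Q$, Proposition B.2(b) applies with a sufficiently large fixed $\tau$. Letting $\nu^2\uparrow Q$ gives the matching lower bound.

*The limit is zero, or the data are complete.* Proposition B.2(b), with $\nu=0$ and $\tau\downarrow v_*$, gives $\liminf r^{-2m}\mathcal R_n\ge\Lambda(0)$. For the upper bound, fix $\tau>0$ and keep only the endpoints nearest to the multiples of $\tau r$. With complete data, group at these multiples. The resulting intervals have lengths $\tau r\{1+o(1)\}$ and satisfy Assumption 3.4. Proposition B.1 then gives $\limsup r^{-2m}\mathcal R_n\le\Lambda(\tau)$, and we let $\tau\to0$.

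All the upper bounds for grouped data were obtained with affine estimators. ■

## References

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika*, 68, 326–328.

Blower, G. and Kelsall, J. E. (2002). Nonlinear kernel density estimation for binned data: convergence in entropy. *Bernoulli*, 8, 423–449.

Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques: Part I. *IEEE Transactions on Signal Processing*, 47, 2783–2795.

Chacón, J. E., Monfort, P. and Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. *Statistics and Probability Letters*, 84, 223–230. arXiv:1305.2476.

Danisman, F., Jankowski, H. and de Souza, C. P. E. (2026). Bandwidth-free nonparametric density estimation for grouped data. arXiv:2607.13182.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

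Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Mathematical Methods of Statistics*, 5, 1–31.

Hall, P. (1982). The influence of rounding errors on some nonparametric estimators of a density and its derivatives. *SIAM Journal on Applied Mathematics*, 42, 390–399.

Hall, P. and Wand, M. P. (1996). On the accuracy of binned kernel density estimators. *Journal of Multivariate Analysis*, 56, 165–184.

Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. *Statistics and Probability Letters*, 9, 129–132.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum.

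Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 120–133.

Reyes, M., Francisco-Fernández, M., Cao, R. and Barreiro-Ures, D. (2019). Kernel distribution estimation for grouped data. *SORT*, 43, 259–288.

Scott, D. W. and Sheather, S. J. (1985). Kernel density estimation with binned data. *Communications in Statistics, Theory and Methods*, 14, 1353–1359.

Titterington, D. M. (1983). Kernel-based density estimation using censored, truncated or grouped data. *Communications in Statistics, Theory and Methods*, 12, 2151–2167.

Ugba, E. R. and Gertheiss, J. (2023). Nonparametric estimation of the underlying distribution of binned continuous data. arXiv:2309.12575.
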